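# Two Thresholds for Streaming Frequency Estimation Under Multiparty Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large $\varepsilon$ must be before $k$ parties can report running frequencies over $n$ time steps, under $\varepsilon$-multiparty differential privacy, with an error that does not grow with $n$. On a large domain the answer is $\frac32\ln n$, and the optimal mean squared error of one-way protocols has three phases. It is $\Theta(k\log^3 n/\varepsilon^2)$ below $\frac32\ln n$. It stays at $\Theta(k)$ from $\frac32\ln n$ to $2\ln n$. Beyond that it is $\Theta(kne^{-\varepsilon/2})$. We give tight bounds for every $k$ and every domain size, outside windows of width $o(\log n)$ around the thresholds. The first threshold also binds interactive protocols, but the plateau does not: there, feedback from the aggregator lets $n^{\Omega(1)}$ parties achieve constant error. The results extend to sliding windows.

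## 1 Introduction

Suppose that each of $k$ parties receives one item per time step, and that an untrusted aggregator must know at all times how often each item has occurred. Huang, Qiu, Yi and Cormode [13] studied this problem for both small and large $\varepsilon$. With a single time step, their protocol has a variance that decays like $ke^{-\varepsilon/2}$. With $n$ time steps, they split the privacy budget among the levels of a dyadic tree, and the error grows with $n$ even when $\varepsilon$ is a large multiple of $\log n$.

How much of the privacy budget does streaming really consume? We show that on a large domain it takes $(\frac32+o(1))\ln n$ to remove the growth with $n$. A one-way protocol must then spend another $\frac12\ln n$, gaining only a constant factor, before its error starts to decay exponentially.

### 1.1 Problem Formulation

#### 1.1.1 Multiparty Differential Privacy

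We use the synchronous model of [13]. At each step $t\in[n]$, party $P_i$, $i\in[k]$, receives an item $v_{i,t}$ from $\mathcal U=\{0,\dots,u-1\}$, where $u\ge2$. Two streams are *neighbors* if one is obtained from the other by replacing one item.

**Definition 1.1.** A protocol satisfies *$\varepsilon$-multiparty differential privacy* ($\varepsilon$-MDP) if, for every $i$, replacing the stream of $P_i$ by a neighbor changes the probability of any event in the joint view of the aggregator and the other parties by a factor of at most $e^\varepsilon$.

A protocol is *one-way* if all messages go from the parties to the aggregator, as in [13]. An *interactive* protocol may exchange arbitrary messages within a time step. Both kinds may use public randomness.

#### 1.1.2 Frequency Estimation

For a stream $x\in\mathcal U^n$, let $f_x(j,t)$ be the number of occurrences of $j$ in its first $t$ steps. Let $f(j,t)$ be the sum of these counts over all parties. At the end of step $t$, the aggregator must be able to give an estimate $\tilde f(j,t)$ for any $j$.

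The *mean squared error* (MSE) of a protocol is the maximum of $\mathsf E[(\tilde f(j,t)-f(j,t))^2]$ over all inputs, items and times. We write $\mathcal E_{\to}$ for the optimal MSE of one-way $\varepsilon$-MDP protocols, and $\mathcal E_{\leftrightarrow}$ for that of interactive ones, with no limit on communication.

Throughout, $\gamma\in(0,1)$ is an arbitrary constant and $n$ is sufficiently large in terms of $\gamma$. Hidden constants depend only on $\gamma$. The two thresholds are
$$
\varepsilon_1=\ln n+\min\{\ln u,\tfrac12\ln n\},\qquad \varepsilon_2=\ln n+\min\{\ln u,\ln n\}.
$$

### 1.2 Our Results and Prior Work

#### 1.2.1 One-way Protocols

**Theorem 1.1.** For all $k\ge1$ and $u\ge2$,
$$
\mathcal E_{\to}=\begin{cases}
\Theta(k\log^3 n/\varepsilon^2), & n^{-1/4}\le\varepsilon\le\varepsilon_1-\gamma\ln n,\\[2pt]
\Theta(k), & \varepsilon_1+\gamma\ln n\le\varepsilon\le\varepsilon_2-\gamma\ln n,\\[2pt]
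\Theta\big(kn\min\{ue^{-\varepsilon},e^{-\varepsilon/2}\}\big), & \varepsilon\ge\varepsilon_2+\gamma\ln n.
\end{cases}
$$

The middle range exists only when $u>\sqrt n$, so it does not appear when counting bits. In that range, with constant failure probability, the squared error bound of [13] is $O(k\log n\log^2(k\log n))$. The binary tree mechanism [3, 7] gives $O(k\log n)$, and perturbing each item separately gives $kn^{\Omega(1)}$. Our protocol is unbiased, has MSE $O(k)$, and sends an expected $O(n)$ words per party.

Lower bounds for a single counter in the high privacy regime were settled recently. Bairaktari, Dahl and Larsen [1] and Harrison and Leeman [12] proved that the binary tree mechanism is optimal, the latter also for squared error. The first line of Theorem 1.1 is therefore known for $k=1$ and $\varepsilon\le1$.

Both proofs locate a change in the input by examining the output at many scales, and then apply group privacy. The attack in [1] draws on the tree decoder of Ghazi et al. [11]. Our first lower bound shares this strategy. To find the threshold, however, we must narrow the change down to $n^{o(1)}$ positions and also identify the inserted item.

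The constant $\frac32$ arises as follows. A replacement deletes one item and inserts another. If the deleted item is very frequent, accurate counts reveal the time of the change, which is $\ln n$ nats of information. If the inserted item is one of $\sqrt n$ items that each occur about $\sqrt n$ times, accurate counts also reveal its identity, which is another $\frac12\ln n$ nats. Rarer items do not raise the threshold, because they can be counted with constant variance without revealing exactly when they arrived.

#### 1.2.2 Interactive Protocols

For constant $\varepsilon$, the one-way protocols of [13] match lower bounds for interactive protocols up to logarithmic factors. On the plateau, the two models are polynomially far apart.

**Theorem 1.2.** In the first range of Theorem 1.1, $\mathcal E_{\leftrightarrow}=\Theta(k\log^3n/\varepsilon^2)$. In the second range,
$$
\Omega(1)\le\mathcal E_{\leftrightarrow}\le O(1+kn^{-\gamma/18}).
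$$

Thus for $k\le n^{\gamma/18}$, interaction lowers the optimal MSE on the plateau from $\Theta(k)$ to $\Theta(1)$. One round of feedback per time step suffices.

We do not determine the error inside the transition windows, or $\mathcal E_{\leftrightarrow}$ for all parameters above $\varepsilon_1$. Our lower bounds concern the MSE. The upper bounds also give constant-probability guarantees, by Chebyshev's inequality.

### 1.3 Other Related Work

Large $\varepsilon$ has been studied for one-shot frequency estimation in the local model [2, 10, 15]. Interaction is known to help in that model for other tasks [14].

Our protocol borrows three ideas. Cutting a sparse stream into private segments is due to Dwork, Naor, Reingold and Rothblum [8]. Assigning each item to one random level of a tree is used for locally private range queries [6]. Treating heavy and light items separately appears in [13], where it saves communication.

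## 2 Preliminaries

Let $L=\lceil\log_2n\rceil+1$. Entropies are in nats, and a word has $O(\log(un))$ bits.

### 2.1 Geometric Noise

The distribution $\mathrm{Geom}(\alpha)$ gives mass $\frac{\alpha-1}{\alpha+1}\alpha^{-|l|}$ to each integer $l$. Shifting it by one changes probabilities by a factor of at most $\alpha$. Its variance $2\alpha/(\alpha-1)^2$ is at most $2/\ln^2\alpha$, and at most $8/\alpha$ when $\alpha\ge2$. It is nonzero with probability at most $2/\alpha$. All noise variables below are independent.

### 2.2 Count Sketch

A one-row count sketch [5] with $s$ columns adds each coordinate of a vector $z$, with a random sign, to a random column. It gives an unbiased estimate of each coordinate with variance at most $\|z\|_2^2/s$.

### 2.3 Baseline Protocols

**Binary tree [3, 7].** Each party releases the count of every item in every dyadic interval, with noise $\mathrm{Geom}(e^{\varepsilon/(2L)})$. A replacement changes at most $2L$ counts, and a query adds at most $L$ counts per party. This protocol is $\varepsilon$-MDP with MSE at most $8kL^3/\varepsilon^2$.

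**Separate perturbation.** Let $\mathbf 1_j$ be the indicator vector of item $j$. At each step, a party sends the indicator of its item plus one of two kinds of noise.

- *Coordinate noise* is $\sum_j\xi_j\mathbf 1_j$, with $\xi_j\sim\mathrm{Geom}(e^{\varepsilon/2})$. A replacement is absorbed by shifting two noise variables.
- *Pair noise* is $\sum_{j<j'}\xi_{jj'}(\mathbf 1_j-\mathbf 1_{j'})$, with $\xi_{jj'}\sim\mathrm{Geom}(e^{\varepsilon})$. A replacement is absorbed by shifting one.

These are additive versions of RAPPOR [9] and $u$-ary randomized response [15]. For $\varepsilon\ge2$, the better one has MSE at most $8kn\min\{ue^{-\varepsilon},e^{-\varepsilon/2}\}$.

This gives the upper bounds in the first and third lines of Theorem 1.1.

## 3 Streaming Protocols Above the First Threshold

Set
$$
h=\lceil17/\gamma\rceil,\qquad B=\lceil n^{1/h}\rceil+1,\qquad m=\lceil\sqrt n\rceil,\qquad a=10h.
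$$
We describe a protocol for a group of $g\le B$ parties whose total variance is $O(1)$. Different groups run independent copies, and the aggregator adds their estimates. When $g=1$, the party can compute the aggregator's announcements itself, so the protocol is one-way.

### 3.1 The Protocol for One Group

The group maps items to $M$ *buckets* by a pairwise independent hash function $\varphi$, where $M$ is the power of two in $[n^4,2n^4)$. We first estimate the counts of buckets.

Every bucket starts out *light* and may later be promoted, permanently, to *heavy*. While a bucket is light, its time is cut into consecutive *segments*. The latest segment is *open*, and the earlier ones are *closed*.

For $0\le\ell<h$, a *block of level $\ell$* is an interval $((q-1)B^\ell,qB^\ell]$ with $q$ a positive integer. Since $B^h>n$, the base-$B$ expansion of $t$ partitions $[1,t]$ into a set $\mathcal D(t)$ of at most $hB$ blocks.

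**Algorithm on Each Party.** For every step $t$, party $i$ privately draws two independent uniform levels $\ell_1(i,t),\ell_2(i,t)\in\{0,\dots,h-1\}$. At step $t$ it sends three kinds of reports.

1. *Block reports.* Take each block $I$ ending at $t$, each light bucket $j$, and each $r\in\{1,2\}$. The party counts the steps $t'$, lying in both $I$ and the open segment of $j$, for which $\varphi(v_{i,t'})=j$ and $\ell_r(i,t')$ is the level of $I$. It adds $\mathrm{Geom}(B^3)$ and sends the result $z_r(i,j,I)$.
2. *Heavy report.* It sends a vector indexed by the heavy buckets. This is the indicator of $\varphi(v_{i,t})$, or zero if that bucket is light, plus coordinate noise with $\xi_j\sim\mathrm{Geom}(Bn)$ and pair noise with $\xi_{jj'}\sim\mathrm{Geom}(Bnm)$.
3. *Segment reports.* If the aggregator announces that the segment of $j$ closes at $t$, the party sends its count of $j$ in that segment plus $\mathrm{Geom}(B^2m)$.

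**Algorithm on Aggregator.** For a light bucket $j$, let $S_r(j,t)$ be the sum of $z_r(i,j,I)$ over the parties $i$ in the group and the blocks $I\in\mathcal D(t)$ that end within the open segment of $j$.

If $S_1(j,t)\ge a$, the aggregator announces that this segment closes at $t$. If $j$ now has $Bm$ closed segments and fewer than $m$ buckets are heavy, then $j$ is heavy from step $t+1$ on. Otherwise a new segment starts at $t+1$. Simultaneous promotions are processed in order of index.

At the end of step $t$, the estimate $\tilde F(j,t)$ for bucket $j$ is the sum of

- all segment reports for $j$ so far;
- the $j$-th coordinates of all heavy reports so far;
- $hS_2(j,t)$, if $j$ was light at step $t$ and its segment did not close.

**Privacy Guarantee.** Fix $\varphi$, all levels, and a transcript. The transcript determines the segments and promotions. The only factors in its probability that depend on the stream of $P_i$ are those for the reports of $P_i$. Suppose that $v_{i,t}$ moves from one bucket to another.

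For a bucket that is light at step $t$, adding or removing this occurrence changes at most two block reports and one segment report, each by one. This costs a factor of at most $B^3\cdot B^3\cdot B^2m=B^8m$.

If exactly one of the two buckets is heavy, the change in the heavy report is absorbed by one $\xi_j$, at a cost of $Bn$. If both are heavy, it is absorbed by one $\xi_{jj'}$, at a cost of $Bnm$. The likelihood ratio is therefore at most
$$
\max\{(B^8m)^2,\ B^8m\cdot Bn,\ Bnm\}\le B^{16}nm\le n^{3/2+\gamma}.
$$

**Accuracy.** Fix the input and $\varphi$. Let $q(j)$ be the total number of closed segments of $j$. Let $c(j,t)$ be the number of occurrences of $j$, over the whole group and up to time $t$, in a segment that remains open at the end of step $t$. It is zero if there is no such segment.

**Lemma 3.1.** We have $\mathsf E[q(j)]\le Bm+1$, $\ \mathsf E[\sum_jq(j)]\le gn+2n$, and $\mathsf E[c(j,t)^2]=O(1)$.

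*Proof.* Draw the noise for every possible report $z_1(i,j,I)$ in advance. Let $G$ be the event that, for every $(j,t)$, the absolute values of these noises, summed over $i$ and $I\in\mathcal D(t)$, total less than $a$.

Each such sum has at most $hB^2$ terms, and $\mathsf E[B^{|\xi|}]\le1+4/B^2$ for $\xi\sim\mathrm{Geom}(B^3)$. Markov's inequality and a union bound give
$$
\Pr[\bar G]\le Mn\,e^{4h}B^{-a}\le2e^{4h}n^{-5}\le n^{-4}.
$$

On $G$, every closed segment contains an occurrence of its bucket. So there are at most $gn$ closed segments, and at most $gn/(Bm)\le m$ buckets reach $Bm$ of them. All these buckets are promoted, so $q(j)\le Bm$ on $G$. Since $q(j)\le n$ always, the first two claims follow.

For the third, fix $(j,t)$. Call an occurrence of $j$ at party $i$ and time $t'\le t$ *selected* if $\ell_1(i,t')$ is the level of the block of $\mathcal D(t)$ containing $t'$. Occurrences are selected independently with probability $1/h$. Apart from noise, $S_1(j,t)$ is the number of selected occurrences in the open segment. On $G$, a segment that remains open therefore has fewer than $2a$ of them.

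List the occurrences of $j$ up to time $t$ from latest to earliest, breaking ties in a fixed way. Those in the open segment form a prefix of this fixed list. Hence, on $G$, $c(j,t)$ is at most the waiting time for $2a$ successes in independent trials with success probability $1/h$. This waiting time has second moment $O(a^2h^2)$. The event $\bar G$ contributes at most $(gn)^2n^{-4}\le1$. ∎

Now condition also on the levels $\ell_1$ and the noise in the reports $z_1$. This fixes all segments and promotions, and the randomness in the estimate is independent of it. Each occurrence in the open segment is counted in $S_2(j,t)$ with probability $1/h$. So $\tilde F(j,t)$ is conditionally unbiased, with conditional variance at most
$$
q(j)\,g\,\frac{8}{B^2m}+gn\left(\frac8{Bn}+\frac{8m}{Bnm}\right)+h\,c(j,t)+h^2\cdot hB^2\cdot\frac8{B^3}.
$$
By Lemma 3.1, the expectation of this quantity is $O(1)$.

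It remains to undo the hashing. Suppose that item $v$ has count $f$ in the group at time $t$. Its bucket has count $f+R$, where $0\le R\le gt$ and $\mathsf E[R]=(gt-f)/M$. Thus $\mathsf E[R^2]\le(gt)^2/M\le1$, and
$$
\frac{\tilde F(\varphi(v),t)-gt/M}{1-1/M}
$$
is an unbiased estimate of $f$ with variance $O(1)$.

### 3.2 Reducing Communication in the One-way Case

When $g=1$, the reports $z_1$ need not be sent. By Lemma 3.1, the segment reports and their bucket names take $O(n)$ words in expectation. Each heavy report has $O(1)$ nonzero entries in expectation.

For a block $I$ of level $\ell$, we replace the reports $z_2(i,\cdot,I)$ by a count sketch of their noiseless values. The sketch has $B^{\ell+3}$ columns and fresh hash functions, and we add $\mathrm{Geom}(B^3)$ to each column. An occurrence still changes at most one of these numbers, by one, so the privacy analysis is unchanged.

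At most $B^\ell$ buckets occur in $I$. If $I$ ends at $t$, the entry for such a bucket $j$ is at most $c(j,t-1)+1$. The sketched vector thus has expected squared norm $O(B^\ell)$. Sketching adds an error of variance $O(B^{-3})$ per block, and these errors have mean zero and are uncorrelated.

Only the nonzero columns are sent, and their expected number is at most $3B^\ell$. Over all blocks this is $O(hn)$ words. Adding the estimates of the groups gives the following result.

**Theorem 3.1.** Let $\varepsilon\ge(\frac32+\gamma)\ln n$. For every integer $1\le g\le n^{\gamma/18}$, there is an $\varepsilon$-MDP protocol with unbiased estimates and MSE $O(\lceil k/g\rceil)$. For $g=1$ it is one-way, and each party sends $O(n)$ words in expectation.

The middle range of Theorem 1.1 is nonempty only if $\varepsilon_1=\frac32\ln n$. So Theorem 3.1 supplies the remaining upper bounds in Theorems 1.1 and 1.2.

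## 4 Lower Bounds

Our lower bounds hold even if all answers may be postponed to the end of the stream.

### 4.1 Reduction to a Single Party

A *mechanism* is a randomized map $\mathcal M$ on $\mathcal U^n$. It is $\varepsilon$-DP if passing to a neighbor changes the probability of any event by a factor of at most $e^\varepsilon$. It has *risk $V$ under a distribution $\nu$* if, for $X\sim\nu$ and all $j,t$,
$$
\mathsf E\big[\mathsf{Var}[f_X(j,t)\mid\mathcal M(X)]\big]\le V.
$$
The next lemma uses the conditional independence of the inputs given the transcript, as in [4]. The order of its quantifiers is what distinguishes one-way from interactive protocols.

**Lemma 4.1.** Suppose that an $\varepsilon$-MDP protocol has MSE at most $kV$. Then for every $\nu$, some $\varepsilon$-DP mechanism has risk $V$ under $\nu$. If the protocol is one-way, a single $\varepsilon$-DP mechanism has risk $V$ under every $\nu$.

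*Proof.* Draw $X_1,\dots,X_k$ independently from $\nu$. Let $\Pi$ consist of all messages, the public coins and the aggregator's coins. Given these coins, the probability of a transcript is a product of factors that each depend on one party's stream. The $X_i$ are therefore independent given $\Pi$, and
$$
kV\ge\mathsf E\big[\mathsf{Var}[f(j,t)\mid\Pi]\big]=\sum_i\mathsf E\big[\mathsf{Var}[f_{X_i}(j,t)\mid\Pi]\big].
$$
On input $x$, the mechanism picks $i$ uniformly, gives $x$ to $P_i$, draws the other streams from $\nu$, and outputs $(i,\Pi)$. It has risk $V$ under $\nu$. It is $\varepsilon$-DP because $\Pi$ is part of the view in Definition 1.1.

In a one-way protocol, the other parties' messages are independent of $X_i$ and the messages of $P_i$, given the public coins. It then suffices to output $i$, the public coins and the messages of $P_i$. This mechanism does not depend on $\nu$. ∎

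Both lower bounds use the following experiment. For $1\le m\le u-1$, let $\mu_m$ be the distribution on streams whose items are independent, equal to $0$ with probability $\frac12$, and otherwise uniform in $[m]$. Draw $X\sim\mu_m$ and $Y=\mathcal M(X)$. Draw $\tau\in[n]$ uniformly, independently of $(X,Y)$. Let $X^\circ$ be $X$ with its $\tau$-th item set to $0$.

**Lemma 4.2.** Let $\mathcal M$ be $\varepsilon$-DP. For any decoder that assigns a list $\Lambda(x,y)\subseteq[n]\times[m]$ to each stream $x$ and output $y$,
$$
\Pr[(\tau,X_\tau)\in\Lambda(X^\circ,Y)]\le\frac{e^\varepsilon}{nm}\,\mathsf E\big[|\Lambda(X,Y)|\big].
$$

*Proof.* If $x_t=0$, let $x^{t,j}$ be $x$ with its $t$-th item set to $j\in[m]$. Then $\mu_m(x^{t,j})=\mu_m(x)/m$, so the left side equals
$$
\frac1{nm}\sum_x\mu_m(x)\sum_{t:\,x_t=0}\ \sum_{j\in[m]}\Pr\big[(t,j)\in\Lambda(x,\mathcal M(x^{t,j}))\big].
$$
Replacing $\mathcal M(x^{t,j})$ by $\mathcal M(x)$ costs a factor of at most $e^\varepsilon$. The two inner sums then total at most $\mathsf E[|\Lambda(x,\mathcal M(x))|]$. ∎

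We write
$$
\hat f(j,t)=\mathsf E[f_X(j,t)\mid Y],\qquad \eta_j(t)=\hat f(j,t)-f_X(j,t).
$$
Thus $\hat f$ is a function of the mechanism's output. If the risk under $\mu_m$ is $V$, then $\mathsf E[\eta_j(t)^2]\le V$.

### 4.2 Locating a Step

Changing one item adds a unit step to a sequence of counts. We show that the step can be located within a short list, however the errors are correlated. For $N\le n$, let $s_t\in\mathbb R^N$ be the indicator of $[t,N]$.

**Lemma 4.3.** There is a function $b:\mathbb R^N\times[N]\to\mathbb Z_{\ge0}$ with the following properties.

1. For every $\eta\in\mathbb R^N$, $\ \sum_tb(\eta,t)\le1152\|\eta\|_2^2$.
2. For every $\rho\in\mathbb R^N$ and $r\ge0$, the set $J_r(\rho)=\{t:b(\rho-s_t,t)\le r\}$ has size at most $K(r):=\sum_{0\le i\le r}\binom Li2^i$.

Note that $K(\frac12)=1$. Also, for every $\theta\in(0,1]$,
$$
K(r)\le\theta^{-r}(1+2\theta)^L.\tag{1}
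$$

*Proof.* Extend vectors by zero to $\mathbb Z$, and define the moving averages and Haar differences
$$
A_\ell\eta(z)=2^{-\ell}\sum_{i=0}^{2^\ell-1}\eta(z+i),\qquad D_\ell\eta(z)=\frac{A_\ell\eta(z)-A_\ell\eta(z+2^\ell)}2.
$$
The parallelogram law gives $\|A_{\ell+1}\eta\|_2^2+\|D_\ell\eta\|_2^2=\|A_\ell\eta\|_2^2$. Hence $\sum_\ell\|D_\ell\eta\|_2^2\le\|\eta\|_2^2$.

Call a scale $\ell\in\{0,\dots,L-1\}$ *bad* for $(\eta,t)$ if
$$
\sum_{|z-t|\le2^\ell}(D_\ell\eta(z))^2\ge2^\ell/384,
$$
and let $b(\eta,t)$ be the number of bad scales. Each $z$ appears in this sum for at most $3\cdot2^\ell$ values of $t$. So $\ell$ is bad for at most $1152\|D_\ell\eta\|_2^2$ positions, which proves the first property.

For the second, take $t<t'$ and define their *distance scale* to be $\ell=\lceil\log_2(t'-t)\rceil$. For $z\in[t,t')$ we have $D_\ell(s_t-s_{t'})(z)=(t'-z)/2^{\ell+1}$. Therefore
$$
\sum_{z\in[t,t')}\big(D_\ell(s_t-s_{t'})(z)\big)^2\ge\frac{(t'-t)^3}{12\cdot4^\ell}\ge\frac{2^\ell}{96}.
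$$
The interval $[t,t')$ lies within distance $2^\ell$ of both $t$ and $t'$. By the triangle inequality, $\ell$ is bad for $(\rho-s_t,t)$ or for $(\rho-s_{t'},t')$.

Group the positions $t$ by the set $Q$ of bad scales of $(\rho-s_t,t)$. Within a group, every distance scale belongs to $Q$.

A set of integers with at most $i$ distance scales has at most $2^i$ elements. Indeed, if its largest scale is $\ell$, it lies in an interval of length $2^\ell$. Neither half of that interval contains a pair at scale $\ell$, and induction applies. Each group thus has size at most $2^{|Q|}$. Summing over $|Q|\le r$ completes the proof. ∎

In our experiment, the decoder given $(x,y)$ will compute
$$
\rho_0=f_x(0,\cdot)-\hat f(0,\cdot).
$$
On input $(X^\circ,Y)$ with $X_\tau\ne0$, this equals $s_\tau-\eta_0$. Since $\tau$ is independent of $\eta_0$, Lemma 4.3 and Markov's inequality give
$$
\Pr[X_\tau\ne0,\ \tau\notin J_r(\rho_0)]\le1152V/r.\tag{2}
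$$

### 4.3 The First Threshold

**Theorem 4.1.** If $n^{-1/4}\le\varepsilon\le\varepsilon_1-\gamma\ln n$, then $\mathcal E_{\leftrightarrow}=\Omega(k\log^3n/\varepsilon^2)$.

*Proof.* We first show that an MSE of $kV$ requires $V=\Omega(\log n)$ whenever $\varepsilon\le\varepsilon_1-\gamma\ln n$.

Let $m=\min\{u-1,\lfloor\sqrt n\rfloor\}$. By padding, a protocol for $n$ steps also handles shorter streams, so we may round $n$ down to a multiple of $m$. We then have $m^2\le n$ and $\ln(nm)\ge\varepsilon_1-O(1)$. Take a mechanism with risk $V$ under $\mu_m$ from Lemma 4.1, and set $r=10^5V$ and $K=K(r)$.

Divide time into $n/m$ *cells* of length $m$. Besides $\rho_0$, the decoder computes for each $j\in[m]$ the coarse sequence
$$
\rho_j(q)=\hat f(j,qm)-f_x(j,qm),\qquad q\in[n/m].
$$
For each $t\in J_r(\rho_0)$ it forms the set $C_t=\{j\in[m]:\lceil t/m\rceil\in J_r(\rho_j)\}$. If $|C_t|\le21K$, it adds the pairs $(t,j)$ with $j\in C_t$ to its list. The list has size at most $21K^2$.

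Write $\bar\eta_j(q)=\eta_j(qm)$ and $\kappa=\lceil\tau/m\rceil$. On input $(X^\circ,Y)$, we have $\rho_j=\bar\eta_j+s_\kappa$ for $j=X_\tau$, and $\rho_j=\bar\eta_j$ for every other $j\in[m]$. If $X_\tau\ne0$, the list contains $(\tau,X_\tau)$ unless one of four events occurs. We bound the probability of each jointly with $X_\tau\ne0$.

1. *The position $\tau$ is not in $J_r(\rho_0)$.* By (2), this has probability at most $1152V/r$.

2. *The item $X_\tau$ occurs more than $10$ times in cell $\kappa$.* Its expected number of other occurrences there is at most $\frac12$, so the probability is at most $\frac1{20}$.

3. *The item $X_\tau$ occurs at most $10$ times in cell $\kappa$, and $b(\bar\eta_{X_\tau},\kappa)>r$.* Given $(X,Y)$, a pair $(j,q)$ such that $j$ occurs at most $10$ times in cell $q$ equals $(X_\tau,\kappa)$ with probability at most $10/n$. So this event has probability at most
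$$
\frac{10}{nr}\sum_{j\in[m]}\sum_q\mathsf E[b(\bar\eta_j,q)]\le\frac{10}{nr}\cdot m\cdot1152\,\frac nm\,V=\frac{11520V}r.
$$

4. *More than $20K$ items $j\in[m]$ satisfy $\kappa\in J_r(\bar\eta_j)$.* The cell $\kappa$ is uniform and independent of these sets. The expected number of such items is at most $mK/(n/m)\le K$, so the probability is at most $\frac1{20}$.

The four bounds sum to less than $\frac14$, so the decoder succeeds with probability at least $\frac14$. Lemma 4.2 gives $e^\varepsilon\ge nm/(84K^2)$. By (1),
$$
\gamma\ln n-O(1)\le2\ln K\le2r\ln(1/\theta)+4\theta L.
$$
Taking $\theta=\gamma/20$ and using $L\le2\ln n$ yields $V=\Omega(\log n)$. This proves the theorem for $\varepsilon>\frac14\ln n$.

For smaller $\varepsilon$, let $R=\lfloor\ln n/(4\varepsilon)\rfloor$ and $n'=\lfloor n/R\rfloor\ge\sqrt n$. Given streams of length $n'$, repeat every item $R$ times, run the protocol, and divide its answers by $R$. By group privacy, this is an $R\varepsilon$-MDP protocol, and its MSE is at most $kV/R^2$. Since $R\varepsilon\le\frac12\ln n'$, the first part applies with $\gamma=\frac12$. It gives $V=\Omega(R^2\log n)=\Omega(\log^3n/\varepsilon^2)$. ∎

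### 4.4 The Second Threshold

A party in a one-way protocol cannot tell at which time scale its items matter, because that depends on the other parties' streams. To have small risk at every scale, it must reveal almost its entire stream.

**Theorem 4.2.** There is an absolute constant $c_0>0$ such that the following holds. If an $\varepsilon$-DP mechanism has risk $V\in(0,10^{-6}]$ under every distribution, then
$$
e^\varepsilon\ge c_0\,\frac nV\,\min\Big\{u,\frac nV\Big\}\,\exp\big(-140\,LV\ln(1/V)\big).\tag{3}
$$

*Proof.* By adjusting $c_0$, we may assume that $n$ is a power of two. Run the experiment of Section 4.1 with $m=\min\{u-1,\lfloor n/(100V)\rfloor\}$.

*Step 1: the items that appear to be present.* Let $S=\{j\in[m]:\hat f(j,n)\ge\frac12\}$, which is a function of $Y$. Each item is absent from $X$ yet in $S$ with probability at most $4V$. Hence $\mathsf E[|S|]\le n+4mV\le2n$.

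If $j\in[m]\setminus S$, then $f_X(j,n)\le4\eta_j(n)^2$. It follows that $\Pr[X_\tau\in[m]\setminus S]\le4mV/n\le0.04$, and so
$$
\Pr[X_\tau\in S]\ge0.46.\tag{4}
$$
Define $W_t=X_t$ if $X_t\notin S$, and $W_t=*$ otherwise. Write $W=(W_1,\dots,W_n)$.

*Step 2: $Y$ and $W$ nearly determine $X$.* We claim that
$$
H(X\mid Y,W)\le n\Phi,\qquad\text{where }\Phi=3+7LV\ln(1/V).\tag{5}
$$
Let $Z_\ell$ be the table of counts of all items in all dyadic intervals of length $2^\ell$. The table $Z_0$ determines $X$, so
$$
H(X\mid Y,W)\le H(Z_{\log_2n}\mid Y,W)+\sum_{\ell=1}^{\log_2n}H(Z_{\ell-1}\mid Z_\ell,Y).
$$
The total counts of items outside $S$ are determined by $W$. Those of items in $S$ sum to at most $n$, which leaves at most $2^{|S|+n}$ possibilities. So the first term is at most $3n$.

For the other terms we use a bound on the entropy of an integer random variable $T$. Let $T_0$ be the integer nearest to $\mathsf E[T]$. Then $|T-T_0|\le(T-T_0)^2\le4(T-\mathsf E[T])^2$. Entropy is at most the cross-entropy with the distribution $T_0+\mathrm{Geom}(1/V)$, so
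$$
H(T)\le\ln\frac{1+V}{1-V}+\ln(1/V)\,\mathsf E[|T-T_0|]\le3V+4\ln(1/V)\,\mathsf{Var}[T].\tag{6}
$$

Now fix a value $z$ of $Z_\ell$. There are at most $n$ pairs $(I,j)$ such that item $j$ occurs in the dyadic interval $I$ of length $2^\ell$. Let $t_I$ be the last step of the left half of $I$. The table $Z_{\ell-1}$ is determined by $z$ and the values $f_X(j,t_I)$ for these pairs.

Apply the hypothesis to the distribution of $X$ conditioned on $Z_\ell=z$. Under this distribution, each of these values has expected conditional variance at most $V$ given $Y$. By (6), each has conditional entropy at most $7V\ln(1/V)$. Summing over the pairs and averaging over $z$ gives $H(Z_{\ell-1}\mid Z_\ell,Y)\le7nV\ln(1/V)$. This proves (5).

*Step 3: guessing one item from the rest.* Let $X_{-t}$ be $X$ without its $t$-th item. The pair $(X_{-t},Y)$ determines all of $W$ except $W_t$. By the chain rule, and since conditioning reduces entropy,
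$$
\sum_tH(X_t\mid X_{-t},Y,W_t)\le H(X\mid Y,W)\le n\Phi.
$$
Let $p_t(j\mid x_{-t},y)$ be the probability that $X_t=j$ given $X_{-t}=x_{-t}$, $Y=y$ and $W_t=*$. Set it to zero if this conditioning is impossible. Markov's inequality, applied to $\ln(1/p_\tau)$ on the event $X_\tau\in S$, gives
$$
\Pr\big[X_\tau\in S,\ p_\tau(X_\tau\mid X_{-\tau},Y)<e^{-20\Phi}\big]\le0.05.\tag{7}
$$

*Step 4: the decoder.* On input $(x,y)$, output the empty list if $|\rho_0(n)|<\frac12$. Otherwise output all pairs $(t,j)$ with $t\in J_{1/2}(\rho_0)$ and $p_t(j\mid x_{-t},y)\ge e^{-20\Phi}$.

Since $K(\frac12)=1$, the list has size at most $e^{20\Phi}$. On input $(X,Y)$ it is empty unless $|\eta_0(n)|\ge\frac12$. Therefore
$$
\mathsf E\big[|\Lambda(X,Y)|\big]\le4Ve^{20\Phi}.
$$
On input $(X^\circ,Y)$ with $X_\tau\ne0$, we have $\rho_0(n)=1-\eta_0(n)$ and $X^\circ_{-\tau}=X_{-\tau}$. By (4), (7) and (2), the decoder succeeds with probability at least
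$$
0.46-0.05-2304V-4V\ge\tfrac14.
$$
Lemma 4.2 now gives $e^\varepsilon\ge nme^{-20\Phi}/(16V)$. Since $m\ge\min\{u,n/V\}/200$, this proves (3). ∎

**Proof of Theorems 1.1 and 1.2.** The upper bounds are in Sections 2.3 and 3, and Theorem 4.1 covers the first range. Consider a one-way protocol with MSE $kV$. By Lemma 4.1, either $V>10^{-6}$ or (3) holds.

Suppose that $\varepsilon\le\varepsilon_2-\gamma\ln n$. Then (3) implies $140LV\ln(1/V)\ge\gamma\ln n-O(1)$. In either case $V=\Omega(1)$.

Suppose that $\varepsilon\ge\varepsilon_2+\gamma\ln n$, and let $V^*=n\min\{ue^{-\varepsilon},e^{-\varepsilon/2}\}$. Then $V^*\le n^{-\gamma/2}$, and we may assume $V\le V^*$. So (3) holds, and its exponential factor is $\Omega(1)$. Either $nu/V$ or $(n/V)^2$ is thus $O(e^\varepsilon)$, which gives $V=\Omega(V^*)$.

Finally, take an interactive protocol with MSE $\sigma^2$ in the second range, and fix all streams but one. Its transcript is an $\varepsilon$-DP mechanism for the remaining stream, with risk $\sigma^2$ under every distribution. As above, Theorem 4.2 gives $\sigma^2=\Omega(1)$. ∎

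## 5 Extensions

### 5.1 Sliding Windows

Suppose that the streams have length at least $w$, and that queries concern the most recent $w$ steps. As in [13], we restart the protocol every $w$ steps. Each item affects only one run. A window count is a signed sum of at most three prefix counts from two consecutive runs, so the MSE grows by a factor of at most $9$.

Conversely, the first $w$ window queries are prefix queries. Theorems 1.1 and 1.2 therefore hold for sliding windows with $w$ in place of $n$, however long the streams are.

### 5.2 Approximate Privacy

Allowing an additive $\delta\le\frac18$ in Definition 1.1 does not move either threshold. Lemma 4.1 carries over, and the right side of Lemma 4.2 grows by at most $\delta$. Both decoders succeed with probability at least $\frac14$, so only constants change. The one step we lose is the use of group privacy at the end of Theorem 4.1.

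Hence every $(\varepsilon,\delta)$-MDP protocol has MSE $\Omega(k\log n)$ for $\varepsilon\le\varepsilon_1-\gamma\ln n$, and our bounds for the second and third ranges hold as stated.
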